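# $L_p$-Gain Limits of Primal-Dual Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— For separable $m$-strongly convex costs and linear equality constraints, the primal-dual gradient algorithm has $L_2$-gain at most $1/m$ from primal disturbances to the primal state, whatever the constraints and time constants. We show that no such bound holds in any other $L_p$ norm. We construct one ten-agent agreement problem, with nine quadratic costs and one $C^\infty$ cost of unbounded curvature, whose $L_p$-gain from rest is unbounded over the time constants for every $p\ne2$ and every fixed augmentation. If the constraints and one cost may also vary, three agents suffice. With Lipschitz gradients, by contrast, every $L_p$-gain is bounded in terms of $m$, the Lipschitz constant and the number of agents. For steady-state responses to $d\ge3$ sinusoids with rationally independent frequencies, a bound that is also uniform in the Lipschitz constant exists exactly when $p\le 2d/(d-2)$.**

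## I. Introduction

An optimization algorithm that runs continuously on measured data should be judged by how much it amplifies errors in that data. Simpson-Porco [1] proved that the primal-dual gradient algorithm has $L_2$-gain at most $1/m$, where $m$ is the smallest modulus of convexity among the agents. This guarantee requires no coordination. The constraints are arbitrary, each agent may choose its own time constant, and no upper bound on curvature is needed. We ask whether a guarantee of this kind exists for other measures of signal size, such as the peak.

### A. Related Literature

The bound of [1] has an equilibrium-independent form [2], and $\mathcal H_2$ norms for quadratic costs are computed in [3]. Input-to-state stability, exponential stability and contraction are established in [4]–[6]. These results control peak deviations, with constants that depend on the constraints and the algorithm parameters.

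For a stable, strictly proper linear time-invariant system of order $N$, every $L_p$-gain is at most $2N$ times the $L_2$-gain [7], [8]. Quadratic costs therefore cannot give a counterexample of fixed size. For nonlinear loops, exponential weighting converts $L_2$ estimates into peak estimates [9], with constants that depend on a decay rate.

The algorithm is also a damped second-order system. For unit masses and a scalar linear damping coefficient, Ghisi *et al.* [10] bound the peak velocity in finite dimensions independently of the stiffness. Haraux [11] treats nonlinear damping, with constants depending on the stiffness and the damping. To our knowledge, it was not known whether strong convexity alone gives a uniform $L_p$-gain bound for a fixed number of agents.

### B. Energy vs. Amplitude

An $L_2$ bound limits the energy of the response, but not the rate at which that energy is released. We use one agent whose cost is close to $x^2/2+c|x|$, so that it barely moves until the force on it exceeds $c$. A second agent is slowly driven into a large oscillation whose crests just reach this threshold. A modest input at a third agent then pushes one crest over it, which produces a tall, brief pulse. For $p>2$, building up the oscillation costs arbitrarily little in the $L_p$ norm.

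### C. Contributions

Our main results are counterexamples for every $p\neq2$. Theorem 4.1 uses three agents, with the constraints, time constants and one cost allowed to vary. Theorem 5.1 uses one fixed agreement problem in which only the time constants vary.

We then identify two restrictions under which the bound of [1] does extend. Theorem 6.1 gives all $L_p$-gains, uniformly in the constraints and time constants, when the curvature and the number of agents are bounded. Theorem 7.1 finds the exact range of $p$ for steady-state responses to $d\ge3$ rationally independent sinusoids, over costs with Lipschitz gradients of arbitrary constant.

### D. Notation

Vectors carry the Euclidean norm $|\cdot|$ and matrices the induced norm. We write $\|\cdot\|_p$ for the $L_p$ norm on the time interval under consideration, or on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with its uniform probability measure. Coordinate vectors are $\mathbf e_j$, the imaginary unit is $\mathrm i$, and $1/\infty=0$. *Smooth* means $C^\infty$.

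## II. Review of $L_p$-Gains and Balanced Realizations

### A. $L_p$-Gains

Consider a time-invariant system with input $w$, output $x$ and an equilibrium at the origin. For $1\le p\le\infty$, its gain $\gamma_p$ is the infimum of all $\gamma$ such that

$$\|x\|_p\le\gamma\|w\|_p$$

on every finite interval, for every trajectory starting at the origin.

The definition in [1] permits an additive bias. For $p<\infty$ and a globally attractive origin, as here, this makes no difference. A violating input can be repeated $k$ times, with pauses that bring the state back near the origin. The violation then grows like $k^{1/p}$ and exceeds any bias. For $p=\infty$, our statements concern the gain without bias.

### B. Balanced Realizations

Let $h$ be the impulse response of a stable, strictly proper linear system of order at most $N$ and $L_2$-gain at most $\gamma$. It has a realization $h(t)=Ce^{At}B$ of order at most $N$ whose two Gramians equal the same diagonal matrix, with entries at most $\gamma$ [12]. Put $c_j(t)=Ce^{At}\mathbf e_j$ and $b_j(t)=B^{\mathsf T}e^{A^{\mathsf T}t}\mathbf e_j$. Then, for $0\le s\le t$,

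$$h(t)=\sum\nolimits_j c_j(t-s)b_j(s)^{\mathsf T},\qquad \|c_j\|_2^2=\|b_j\|_2^2\le\gamma. \tag{1}$$

## III. The Primal-Dual Algorithm with Disturbances

The problem is to minimize $f(x)=\sum_j f_j(x_j)$ over $x\in\mathbb R^n$ subject to $Sx=b$, where $S\in\mathbb R^{r\times n}$ has rank $r<n$. Each $f_j$ is $m$-strongly convex with locally Lipschitz derivative.

Shifting the primal-dual optimizer to the origin, we may assume $b=0$ and $\nabla f(0)=0$. We also rescale to $m=1$; for general $m$, gains are divided by $m$. The algorithm is

$$\tau_x\dot x=-\nabla f(x)-S^{\mathsf T}\nu-S^{\mathsf T}KSx+w,\qquad \tau_\nu\dot\nu=Sx. \tag{2}$$

The matrices $\tau_x,\tau_\nu\succ0$ and $K\succeq0$ are diagonal, and $K=0$ gives the unaugmented algorithm.

Let tildes denote differences between two trajectories. The storage function $V=\frac12(\tilde x^{\mathsf T}\tau_x\tilde x+\tilde\nu^{\mathsf T}\tau_\nu\tilde\nu)$ of [1] satisfies

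$$\dot V\le-|\tilde x|^2+\tilde x^{\mathsf T}\tilde w, \tag{3}$$

which gives $\gamma_2\le1$.

We build examples by prescribing the response. If $q\in C^2([t_0,t_1];\mathbb R^n)$ vanishes near $t_0$, then $x=\dot q$, $\nu=\tau_\nu^{-1}Sq$ is the response from rest to

$$w=\tau_x\ddot q+\nabla f(\dot q)+S^{\mathsf T}KS\dot q+S^{\mathsf T}\tau_\nu^{-1}Sq. \tag{4}$$

Call $\sigma:\mathbb R\to\mathbb R$ a *sigmoid* if it is smooth, odd and nondecreasing, with $\sigma(+\infty)=1$. For $c,\kappa>0$, the function $g_{c,\kappa}(x)=x+c\sigma(\kappa x)$ has a smooth, 1-Lipschitz inverse. As $\kappa\to\infty$,

$$g_{c,\kappa}^{-1}(u)\to\Phi_c(u):=\operatorname{sign}(u)\max\{|u|-c,0\} \tag{5}$$

uniformly on compact sets. Indeed, the left side is bounded by $|u|$. Any limit point $\bar x$ satisfies $u=\bar x+c\operatorname{sign}\bar x$ if $\bar x\ne0$, and $|u|\le c$ if $\bar x=0$. This gives pointwise convergence, and the Lipschitz bound makes it locally uniform.

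## IV. $L_p$-Gain Analysis with Three Agents

*Theorem 4.1 (**Three-Agent Lower Bound**):* Fix a sigmoid $\sigma$, a diagonal $3\times3$ matrix $M\succeq I$, an exponent $p\in[1,\infty]\setminus\{2\}$ and a number $\Gamma>0$. Let $x=(x_0,x_1,x_2)$, $K=0$ and $\tau_\nu=I$. There exist $c,\kappa>0$, time constants $\tau_x$ and a matrix $S$, with

$$\nabla f(x)=Mx+c\sigma(\kappa x_0)\mathbf e_0,\qquad \operatorname{sign}S=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix},$$

for which some smooth $q$ in (4) gives $\|x\|_p>\Gamma\|w\|_p$.

For $M=I$ and $\sigma=\tanh$, two costs equal $x^2/2$ and the third is a standard smoothing of $x^2/2+c|x|$. General $M$ and $\sigma$ are needed in Section V.

*Proof:* Changing variables to $M^{1/2}x$ and $M^{-1/2}w$ preserves the form of the problem and alters gains by a factor controlled by $M$. We may therefore take $M=I$. Let

$$S=\begin{bmatrix}1&\beta&0\\s&0&1\end{bmatrix},\qquad \tau_x=\operatorname{diag}(\tau_0,\beta^2,1).$$

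Then $\nu_1=q_0+\beta q_1$ and $\nu_2=sq_0+q_2$. With $u=\tau_0\ddot q_0+g_{c,\kappa}(\dot q_0)$, equation (4) reads

$$w_0=u+\nu_1+s\nu_2,\qquad w_1=\beta^2\ddot q_1+\dot q_1+\beta\nu_1,\qquad w_2=\ddot q_2+\dot q_2+\nu_2. \tag{6}$$

*Step 1: Reduction to an ideal threshold.* It suffices to find a smooth $u$ and functions $q_0\in C^1$, $q_1,q_2\in C^2$, all vanishing near $t_0$, such that

$$\dot q_0=\Phi_c(u) \tag{7}$$

and $\|\dot q\|_p>\Gamma\|w\|_p$, with $w$ defined by (6).

To see this, replace $q_0$ by $\int_{t_0}^t g_{c,\kappa}^{-1}(u)$, and replace $q_1,q_2$ by smooth $C^2$-approximations vanishing near $t_0$. Take $\kappa$ large and then $\tau_0$ small. By (5), the resulting exact pair $(x,w)$ is uniformly as close as we wish to the ideal pair.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $0<\delta<1/2$. Constants $C$ below are independent of $\delta$ and $\beta$.

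*Step 2: The case $p>2$.* Choose $\alpha$ with $1/p<\alpha<1/2$. Set $s=\delta^{-\alpha}$ and $c=s/\delta^2$, and let $\beta\ge2$. On $[-3\beta^2,0]$ define

$$a(t)=c\,\chi(t/\beta^2)\cos t,\qquad u=a+s\chi .$$

Obtain $q_0$ from (7), and let $z$ solve $\ddot z+z=q_0$, both from rest. Put

$$q_1=-(a+z)/\beta,\qquad q_2=-\chi .$$

Substitution in (6) gives

$$\begin{aligned}
w_0&=(1+s^2)q_0-z,\\
w_1&=-\beta(\ddot a+a)-(\dot a+\dot z)/\beta,\\
w_2&=sq_0-(\ddot\chi+\dot\chi+\chi).
\end{aligned}$$

For $t\le-2$ we have $|u|\le c$, so $x_0=0$. On $[-2,0]$ we have $u\ge-c$ and

$$u-c=s\left(\chi(t)-\frac{1-\cos t}{\delta^2}\right),\qquad \frac{t^2}{3}\le1-\cos t\le\frac{t^2}{2}.$$

Hence $x_0$ is supported in $[-2\delta,0]$, takes values in $[0,s]$, and is at least $s/2$ on $[-\delta,0]$. Thus $q_0$ and $z$ are supported in $[-2\delta,0]$, with $|q_0|\le2s\delta$ and $|z|,|\dot z|\le4s\delta^2$. Since $s\ge1$ and $s^2\delta\le1$,

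$$\|x\|_p\ge\tfrac12s\delta^{1/p},\qquad \|w_0\|_p\le Cs^3\delta^{1+1/p},\qquad \|w_2\|_p\le C.$$

Next, $|\ddot a+a|\le Cc/\beta^2$ and $|\dot a|+|\dot z|\le Cc$. Therefore $|w_1|\le Cc/\beta$ and $\|w_1\|_p\le Cc\beta^{2/p-1}$. Because $p>2$, we can choose $\beta$ so large that $\|w_1\|_p\le1$. Then

$$\frac{\|w\|_p}{\|x\|_p}\le C\left(\delta^{1-2\alpha}+\delta^{\alpha-1/p}\right)\to0\qquad\text{as }\delta\to0.$$

*Step 3: The case $p<2$.* Here a short input produces a long response. Work on $[-3,1]$ with $s=\delta^{-1/2}$ and $\beta=1$. Set $q_0(t)=\chi(t/\delta)/s$ and $q_1=0$, and solve

$$\ddot q_2+\dot q_2+q_2=-\chi(t/\delta)$$

from rest. Then $w_2=0$ and $|w_1|\le\delta^{1/2}$. The signal $x_0=s\dot\chi(t/\delta)$ is nonnegative and supported in $[-2\delta,-\delta]$.

The function $v=-\nu_1-s\nu_2$ satisfies $|v|\le C_0s$, with $C_0$ independent of $\delta$. Set $c=C_0s$. Choose a smooth $\psi$ with values in $[0,1]$, supported in $[-3\delta,0]$ and equal to $1$ on $[-2\delta,-\delta]$. Define

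$$u=(1-\psi)v+\psi c+x_0.$$

Where $x_0>0$ we have $u=c+x_0$, and elsewhere $|u|\le c$. So (7) holds. Moreover, $w_0=\psi(c-v)+x_0$ is bounded by $Cs$ and supported in $[-3\delta,0]$. Hence

$$\|w\|_p\le C(\delta^{1/p-1/2}+\delta^{1/2})\to0.$$

Meanwhile $x_2$ converges uniformly on $[0,1]$ to $\dot y$, where $\ddot y+\dot y+y=-1$ and $y(0)=\dot y(0)=0$. Since $\dot y\not\equiv0$, the norm $\|x\|_p$ stays bounded away from zero. □

## V. $L_p$-Gain Analysis of a Fixed Agreement Problem

The constraints in Theorem 4.1 are badly scaled, and the cost depends on $\Gamma$. We now remove both features and allow augmentation. The *comb* is the ten-vertex tree formed from a path of five vertices, its *spine*, by attaching one leaf to each of them. Let $S^{\mathsf T}$ be its incidence matrix, so that $Sx=0$ expresses agreement.

*Theorem 5.1 (**Fixed-Problem Lower Bound**):* There is a smooth, 1-strongly convex function $f_*$, equal to $x^2/2$ on $[-1,1]$, with the following property. Give the middle spine vertex the cost $f_*$ and the other nine agents the cost $x^2/2$. Then, for every diagonal $K\succeq0$ and every $p\in[1,\infty]\setminus\{2\}$,

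$$\sup_{\tau_x,\tau_\nu}\gamma_p=\infty.$$

The same problem has $\gamma_2\le1$ for all time constants. The proof places the trajectory of Theorem 4.1 on a fast carrier, using the classical tools of averaging and describing functions. The time constants of the comb then reproduce the constraint weights of the three-agent problem.

*Proof:* Fix a sigmoid $\sigma$ that vanishes on $[-1,1]$. In Steps 1–3 we fix $p,K,\Gamma$ and obtain gain above $\Gamma$ with middle gradient $g_{c,\kappa}$ for some $c,\kappa$. Step 4 constructs $f_*$.

*Step 1: The envelope.* The function

$$\bar\sigma(y)=\frac14\int_0^{2\pi}\sigma(y\cos\phi)\cos\phi\,d\phi$$

is again a sigmoid. Write

$$\sigma(y\cos\phi)=\tfrac4\pi\bar\sigma(y)\cos\phi+H(y,\phi).$$

The smooth function $H$ has no Fourier modes $\pm1$ in $\phi$, and $H(0,\cdot)=0$. Dividing its $k$th coefficient by $k^2-1$ gives a smooth $U$, periodic in $\phi$, with

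$$(\partial_\phi^2+1)U=-H,\qquad U(0,\cdot)=0.$$

Label the spine vertices along the path by $x_1,\nu_1,x_0,\nu_2,x_2$, and order spine coordinates as $(x,\nu)$. Let $G$ be the spine block of $I+S^{\mathsf T}KS$. No two $x$-vertices are adjacent, so the upper left $3\times3$ block $M$ of $G$ is diagonal, with $M\succeq I$. Denote the lower left block by $G_{21}$.

Apply Theorem 4.1 with $M$ and $\bar\sigma$. It provides parameters $\bar c,\kappa,\bar S,\bar\tau$ and smooth signals $q$, $x=\dot q$, $\nu$, $w$ satisfying

$$\bar\tau\dot x+Mx+\bar c\bar\sigma(\kappa x_0)\mathbf e_0+\bar S^{\mathsf T}\nu=w,\qquad \dot\nu=\bar Sx,\qquad \|x\|_p>\Gamma\|w\|_p.$$

Set $c=\pi\bar c/4$. For large $\lambda$, define

$$D=\frac12\begin{bmatrix}\bar\tau&0\\0&\lambda^2I\end{bmatrix},\qquad B=\lambda\begin{bmatrix}0&\bar S^{\mathsf T}\\\bar S&0\end{bmatrix},\qquad \xi=\begin{bmatrix}x\\-\mathrm i\nu/\lambda-G_{21}q/\lambda^2\end{bmatrix}.$$

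Direct substitution shows that, uniformly in time,

$$2D\dot\xi+\mathrm iB\xi+G\xi+\bar c\bar\sigma(\kappa x_0)\mathbf e_0=(w,0)+O(1/\lambda). \tag{8}$$

*Step 2: The carrier.* The entries of $B$ are positive on spine edges and zero elsewhere. For large $\Omega$, all the numbers $k_j=\Omega^2D_{jj}-\Omega\sum_lB_{jl}$ are positive. Assign the following time constants:

- $D_{jj}$ to spine vertex $j$;
- $1/(\Omega B_{jl})$ to spine edge $\{j,l\}$;
- $1/k_j$ to the edge joining $j$ to its leaf.

The spine block of $S^{\mathsf T}\tau_\nu^{-1}S$ is then $\Omega^2D-\Omega B$. On the spine, prescribe

$$Q(t)=\operatorname{Re}\frac{\xi(t)e^{\mathrm i\Omega t}}{\mathrm i\Omega}+\frac{c\,U(\kappa x_0(t),\Omega t)}{\Omega^2D_{00}}\mathbf e_0 ,$$

which vanishes near $t_0$. For fixed $\lambda$, differentiation gives

$$\begin{aligned}
\dot Q&=\operatorname{Re}(\xi e^{\mathrm i\Omega t})+O(1/\Omega),\\
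D\ddot Q+(\Omega^2D-\Omega B)Q&=\operatorname{Re}\big((2D\dot\xi+\mathrm iB\xi)e^{\mathrm i\Omega t}\big)-cH(\kappa x_0,\Omega t)\mathbf e_0+O(1/\Omega),\\
c\sigma(\kappa\dot Q_0)&=\bar c\bar\sigma(\kappa x_0)\cos\Omega t+cH(\kappa x_0,\Omega t)+O(1/\Omega).
\end{aligned}$$

The two terms containing $H$ cancel in (4). With the leaves held at zero, (8) shows that the spine disturbance is $(w,0)\cos\Omega t$, up to an error that is uniformly small for large $\lambda$ and then large $\Omega$.

*Step 3: The leaves.* Give every leaf the time constant $\Theta$. Let $j'$ be the leaf at $j$, and $K_j$ the augmentation gain on its edge. Define $Q_{j'}$ from rest by

$$\Theta\ddot Q_{j'}=k_jQ_j+K_j\dot Q_j.$$

For fixed $\lambda$ and $\Omega$, both $Q_{j'}$ and $\dot Q_{j'}$ are $O(1/\Theta)$. By (4), the leaf disturbance is $(1+K_j)\dot Q_{j'}+k_jQ_{j'}=O(1/\Theta)$. The spine disturbance also changes by $O(1/\Theta)$.

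Choose $\lambda$, $\Omega$ and $\Theta$ large, in that order. We obtain an exact response $X$ and disturbance $W$ that are uniformly as close as we wish to $(x,0)\cos\Omega t$ and $(w,0)\cos\Omega t$. For continuous $v$ we have $\|v\cos\Omega t\|_p\to C_p\|v\|_p$ as $\Omega\to\infty$, where $C_p>0$ is the norm of the cosine in $L_p(\mathbb T)$. Hence we can arrange that

$$\|X\|_p>\Gamma\|W\|_p. \tag{9}$$

Keeping $Q$ and the time constants fixed, we may perturb $c$ and $\kappa$ to rational values without losing (9).

*Step 4: One cost for all cases.* Let $(c_j,\kappa_j)_{j\ge1}$ list every pair of positive rationals infinitely often. Choose $\alpha_j$ recursively so that

$$\alpha_j\ge j\sum_{l<j}\alpha_lc_l,\qquad \alpha_j\ge j\kappa_j\max\{1,\alpha_1,\dots,\alpha_{j-1}\}.$$

Define $f_*(0)=0$ and

$$f_*'(y)=y+\sum_{j\ge1}\alpha_jc_j\,\sigma(\kappa_jy/\alpha_j).$$

The $j$th summand is nondecreasing and vanishes for $|y|\le\alpha_j/\kappa_j$, hence for $|y|\le j$. Thus $f_*$ is smooth, 1-strongly convex and equal to $y^2/2$ on $[-1,1]$.

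At a point $\alpha_jy$ with $|y|\le j$, the summands after the $j$th vanish, and those before it total at most $\alpha_j/j$ in absolute value. Therefore

$$\big|\alpha_j^{-1}f_*'(\alpha_jy)-g_{c_j,\kappa_j}(y)\big|\le1/j\qquad\text{for }|y|\le j.$$

Take $j$ large with $(c_j,\kappa_j)=(c,\kappa)$, and insert $\alpha_jQ$ in (4) with the cost $f_*$. The response is $\alpha_jX$ and the disturbance is $\alpha_j(W+O(1/j))$. By (9), $\gamma_p>\Gamma$. □

## VI. $L_p$-Gain Analysis under Bounded Curvature

The cost $f_*$ has unbounded second derivative. The next result shows that this cannot be avoided.

*Theorem 6.1 (**Uniform Bound for Lipschitz Gradients**):* Suppose each $f_j$ is 1-strongly convex with $L$-Lipschitz derivative, and put $N=n+r<2n$. For all $S,K,\tau_x,\tau_\nu$ and all $p\in[1,\infty]$,

$$\gamma_p\le16N\,e^{8N(L-1)}.$$

The case $L=1$ is known with a better constant [7], [8]. For $L>1$ we use exponential weighting [9], but integrate over all weights instead of selecting one. This removes the dependence on a decay rate.

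*Proof:* Put $\mu=(L+1)/2$ and $\rho=(L-1)/2$. Along any trajectory, $\nabla f(x)=(\mu I+\Delta(t))x$ with $\Delta$ diagonal, measurable and $|\Delta(t)|\le\rho$. It suffices to bound the resulting linear time-varying system for every such $\Delta$, allowing complex signals.

On a finite interval, the adjoint of this system has the same form after reversing time and the sign of $\nu$. An $L_1$ bound for the class therefore gives the same $L_\infty$ bound, and Riesz–Thorin interpolation gives all $p$. By superposition and a time shift, it remains to bound $\int_0^\infty|x|\,dt$ when $w$ is an impulse at time zero in a unit direction $v$. This response is bounded, since its storage is nonincreasing.

Let $h$ be the impulse response for $\Delta=0$, and let $\mathcal H$ denote convolution with $h$. The $L_2$-gain of $\mathcal H$ is at most $1/\mu$ by [1], and

$$x=hv-\mathcal H\Delta x. \tag{10}$$

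Write $h_1(t)=th(t)$, extended by zero to $t<0$. For $\eta>0$, put $\|y\|_{(\eta)}=\|e^{-\eta t/2}y\|_2$ and

$$a(\eta)=\mu\,\eta^{-1/2}\|h_1\|_{(\eta)}.$$

We first bound the integral of $a$. Let $\varepsilon_k=\sup_{2^k\le t\le2^{k+1}}|h_1(t)|$ and $J_k=[2^k/3,2^{k+2}/3]$ for $k\in\mathbb Z$. Averaging (1) over $s\in[t/3,2t/3]$ gives

$$\varepsilon_k\le3\sum\nolimits_j\|c_j\|_{L_2(J_k)}\|b_j\|_{L_2(J_k)}.$$

Almost every positive time lies in exactly two of the intervals $J_k$. By Cauchy–Schwarz, $\sum_k\varepsilon_k\le6N/\mu$. Consequently

$$\int_0^\infty a(\eta)\,d\eta\le\mu\sum_k\varepsilon_k2^{k/2}\int_0^\infty\eta^{-1/2}e^{-\eta2^{k-1}}d\eta\le6\sqrt{2\pi}\,N\le16N. \tag{11}$$

The transfer function of $\mathcal H$ is bounded by $1/\mu$ in the right half-plane, so $\mathcal H$ has norm at most $1/\mu$ in each weighted space. By the Neumann series, $R=(I+\mathcal H\Delta)^{-1}$ is causal and has weighted norm at most $(1-\rho/\mu)^{-1}=\mu$.

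For a vector $u$ and $s\ge0$, the function $\zeta=R[h_1(\cdot-s)u]$ vanishes before time $s$. Cauchy–Schwarz then gives

$$\int_0^\infty e^{-\eta t}|\zeta(t)|\,dt\le\eta^{-1/2}e^{-\eta s/2}\|\zeta\|_{(\eta)}\le a(\eta)e^{-\eta s}|u|. \tag{12}$$

Multiplying (10) by $t$ shows that $y(t)=tx(t)$ satisfies

$$(I+\mathcal H\Delta)y=h_1v-\int_0^\infty h_1(\cdot-s)\Delta(s)x(s)\,ds.$$

Since $x$ is bounded, $y$ lies in the weighted space and the integral converges there. Apply $R$ and use (12). With $F(\eta)=\int_0^\infty e^{-\eta t}|x(t)|\,dt$, we obtain

$$-F'(\eta)\le a(\eta)\big(1+\rho F(\eta)\big),\qquad F(\infty)=0.$$

Grönwall's inequality and (11) give $F(\eta)\le16Ne^{16N\rho}$. Letting $\eta\to0$ completes the proof. □

## VII. Steady-State Analysis for Sinusoidal Disturbances

We finally restrict the disturbance. Assume that $\nabla f$ is globally Lipschitz, with no restriction on the constant. This assumption serves only to define the steady state.

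Add to $V$ the cross term $\epsilon\,\tilde\nu^{\mathsf T}S\tau_x\tilde x$ used in [3]. The derivative of $\tilde\nu^{\mathsf T}S\tau_x\tilde x$ is at most $-\frac12|S^{\mathsf T}\tilde\nu|^2+C(|\tilde x|^2+|\tilde w|^2)$. For small $\epsilon$, the modified storage $V_\epsilon$ is therefore positive definite and satisfies $\dot V_\epsilon\le-aV_\epsilon+C|\tilde w|^2$, with problem-dependent $a,C>0$. Hence every bounded input on $\mathbb R$ has a unique bounded response on $\mathbb R$. This response attracts all others and depends Lipschitz continuously on the input in the supremum norm.

Fix $\omega\in\mathbb R^d$ with rationally independent entries. For smooth $W:\mathbb T^d\to\mathbb R^n$, uniqueness shows that the bounded response to $W(\theta+\omega t)$ has the form $x(t)=X(\theta+\omega t)$, with $X$ Lipschitz. By equidistribution, $\|X\|_p$ is the long-run $p$th power mean of $|x(t)|$, or its limit superior if $p=\infty$. Call $W$ a *$d$-tone disturbance* if

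$$W(\theta)=\sum_{j=1}^d(a_j\cos\theta_j+b_j\sin\theta_j),\qquad a_j,b_j\in\mathbb R^n.$$

*Theorem 7.1 (**Critical Exponent for $d$ Tones**):* Let $d\ge3$ and let $\omega\in\mathbb R^d$ have rationally independent entries. Consider 1-strongly convex costs with globally Lipschitz gradients, and $d$-tone disturbances.

(i) If $1\le p\le2d/(d-2)$, then $\|X\|_p\le C_d\|W\|_2$, where $C_d$ depends only on $d$.

(ii) If $2d/(d-2)<p\le\infty$, then $\|X\|_p/\|W\|_\infty$ is unbounded over costs, constraints, time constants and disturbances, already for $n=d+1$ and $K=0$.

Thus three tones always give an $L_6$ bound, for any number of agents, while four agents rule out every larger exponent. Part (i) combines known ideas. Its derivative estimate is a form of the Page–Pantell frequency-power inequalities [13], [14], and Sobolev inequalities are used to bound amplitudes of periodic responses in [15]. The new content is the matching construction in (ii).

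*Proof:* Let $X$ and $X^\circ$ be the steady states for smooth inputs $W$ and $W^\circ$. Integrate (3) over $t\in[0,1]$ and over the initial phase $\theta$. The storage terms cancel by translation invariance, leaving

$$\|X-X^\circ\|_2\le\|W-W^\circ\|_2. \tag{13}$$

(i) Take $W^\circ=0$, and then let $W^\circ$ be a small translate of $W$. This gives

$$\|X\|_2\le\|W\|_2,\qquad \sum\nolimits_j\|\partial_jX\|_2^2\le\sum\nolimits_j\|\partial_jW\|_2^2=\|W\|_2^2.$$

Now apply the Sobolev embedding $H^1(\mathbb T^d)\subset L_{2d/(d-2)}(\mathbb T^d)$ to the scalar function $|X|$.

(ii) Constants $C$ below depend only on $d$, $p$ and $\omega$. For small $\varepsilon>0$, put

$$P=\varepsilon^{-1-d/2},\qquad u(\theta)=P\sum\nolimits_j\cos\theta_j,\qquad c=P(d-\varepsilon^2).$$

The function $\Phi_c(u)$ is supported within distance $C\varepsilon$ of the points $0$ and $(\pi,\dots,\pi)$. It is bounded by $P\varepsilon^2$ and is at least $P\varepsilon^2/2$ for $|\theta|\le\varepsilon$. Take $\sigma=\tanh$. By (5), we can fix $\kappa$ so large that the smooth, even function $Y=g_{c,\kappa}^{-1}(u)$ satisfies

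$$\|Y\|_1\le CP\varepsilon^{d+2}=C/P,\qquad \|Y\|_p\ge C^{-1}\varepsilon^{1-d/2+d/p}. \tag{14}$$

Give agent $0$ the gradient $g_{c,\kappa}$ and a time constant $\tau_0$. For $j=1,\dots,d$ and a large parameter $\Lambda$, give agent $j$ the cost $x_j^2/2$ and the time constant $\Lambda P^2/\omega_j^2$. Impose the constraints $x_0+\Lambda Px_j=0$, and set $\tau_\nu=\Lambda I$.

Write $\partial=\omega\cdot\nabla$ for the time derivative on the torus. For trigonometric polynomials $\varphi_j$ to be chosen, define

$$X_0^\circ=Y,\qquad X_j^\circ=\omega_j\sin\theta_j+\frac{\partial\varphi_j-Y}{\Lambda P},\qquad \nu_j^\circ=-P\cos\theta_j+\frac{\varphi_j}{\Lambda}.$$

These functions satisfy the dual equations exactly. By the primal equations, they form the steady state for the smooth input

$$W_0^\circ=\tau_0\partial Y+\frac1\Lambda\sum\nolimits_j\varphi_j,\qquad W_j^\circ=X_j^\circ+\frac P{\omega_j^2}\Big[(\partial^2+\omega_j^2)\varphi_j-\partial Y\Big].$$

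The operator $\partial^2+\omega_j^2$ multiplies the Fourier mode $k\in\mathbb Z^d$ by $\omega_j^2-(k\cdot\omega)^2$. By rational independence, this factor vanishes only for $k=\pm\mathbf e_j$. We can therefore choose $\varphi_j$ to cancel any finite symmetric set of the other modes of $\partial Y$. The bracket then comes arbitrarily close in $L_2$ to $2y_j\omega_j\sin\theta_j$, where $y_j=\int_{\mathbb T^d}Y\cos\theta_j$.

After choosing the $\varphi_j$, take $\Lambda$ large and $\tau_0$ small. This yields a sequence of problems for which $W^\circ$ converges in $L_2$ to the $d$-tone disturbance

$$W_0=0,\qquad W_j=(\omega_j+2Py_j/\omega_j)\sin\theta_j.$$

By (14), $\|W\|_\infty\le C$. By (13), the responses of these problems to $W$ itself satisfy $X_0\to Y$ in $L_2$. Along a subsequence the convergence holds almost everywhere, so $\liminf\|X\|_p\ge\|Y\|_p$ along it. For $p>2d/(d-2)$ the exponent $1-d/2+d/p$ in (14) is negative, and letting $\varepsilon\to0$ proves the claim. □

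The proof of (i) also bounds all $p\le\infty$ for $d=1$, and each $p<\infty$ for $d=2$ with a constant depending on $p$. We do not decide the case $d=2$, $p=\infty$.

## VIII. Conclusions

Under strong convexity alone, $p=2$ is the only exponent for which the gain of the primal-dual algorithm can be bounded independently of the time constants. This holds even for one fixed agreement problem, and no fixed augmentation changes it. Bounding the curvature and the number of agents restores every exponent. Restricting instead to steady states under $d\ge3$ independent tones restores exactly the exponents up to $2d/(d-2)$.

Our examples use widely separated time constants, and we make no claim for agents whose time constants are comparable. We also leave open whether the exponential growth in Theorem 6.1 is necessary.
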